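\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\regret}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{TP-LW-Opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Bandit Convex Optimization with Gradient Predictions\\ and Inexact Two-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

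\begin{abstract}
Two-point feedback helps in bandit convex optimization because subtracting two evaluations removes any offset that they share. Wang, Barik and Tan used this cancellation to obtain regret $O(D\sqrt{d\bar S_T})$, where $d$ is the dimension, $D$ is the diameter, and $\bar S_T$ is the expected cumulative squared error of a sequence of gradient predictions. Finite-difference methods need the cancellation to be almost exact: a fixed level of unshared noise raises their bounds to order $T^{2/3}$ or worse. We prove that inexact evaluations cost only additive terms. For convex $L$-Lipschitz losses, a single algorithm has regret
\[
\widetilde O\big(D\sqrt{d\bar S_T}+d^{3/2}\sqrt{\bar E_T}+dC_T\big)
\]
plus terms logarithmic in $T$. Here $\bar E_T$ is the expected sum of squares of the unshared evaluation errors, and $C_T$ bounds their cumulative bias. The algorithm knows neither $\bar S_T$ nor $\bar E_T$, and smoothness is not required. In particular, the optimal noiseless rate $LD\sqrt{dT}$ survives noise of size $LD/d$, however long the horizon. The first term is optimal up to logarithms, and the second has the best known coefficient for single-point feedback. In stochastic optimization, the method combines the optimal $\widetilde O(dL^2D^2/\epsilon^2)$ oracle calls with tolerance of adversarial errors of size $\epsilon/d$, up to logarithms. The algorithm is not computationally efficient.
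\end{abstract}

\section{Introduction}
In bandit convex optimization (BCO), a learner repeatedly selects points in a convex set $\cX\subset\R^d$ and sees only values of the current convex loss $f_t$. Its regret compares its cumulative loss with that of the best fixed point. The number of evaluations per round matters greatly. With two exact evaluations, the minimax regret for Lipschitz losses is of order $\sqrt{dT}$ \cite{duchi,shamir17}. With one, the best known bound is $\widetilde O(d^{3/2}\sqrt T)$ \cite{bakhtiari}.

Wang, Barik and Tan \cite{wbt} found a further difference between the two protocols. Given a prediction $m_t$ of the next gradient, let
\begin{equation}\label{eq:S}
\bar S_T=\E\sum_{t=1}^T\|\nabla f_t(x_t)-m_t\|^2 .
\end{equation}
They showed that with one evaluation, a random additive offset forces regret $\Omega(\sqrt T)$ even if $\bar S_T$ is bounded. With two evaluations the offset cancels, and their algorithm \textsc{TP-VR-Opt} has regret $O(D\sqrt{d\bar S_T})$ for smooth losses.

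These results describe two extremes, in which the offset cancels completely or not at all. Physical measurements, rounded values and simulations with partly shared randomness lie between them. This leads to the question studied here: \emph{how much of the advantage of two-point feedback, and of predictions, remains when the two evaluations also carry errors that they do not share?}

The existing methods retain little of it. A difference quotient at radius $\delta$ turns noise of size $\nu$ into gradient noise of size $d\nu/\delta$. The radius must shrink as $T$ grows, so for fixed $\nu>0$ the resulting bounds are $T^{3/4}$ for Lipschitz losses \cite{akhavan} and $T^{2/3}$ for smooth ones. Analyses that use only the bias and variance of such gradient estimates cannot reach $\sqrt T$ \cite{h16}. One can instead discard an evaluation and run a single-point method. This restores $\sqrt T$, but loses a factor of $d$, the benefit of the predictions, and the immunity to offsets.

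We show that this choice is unnecessary. We design a Gaussian exploration scheme whose regret is about $d^{3/2}(\sum_tY_t^2)^{1/2}$, where $Y_t$ is the observed difference minus its predicted value. The scheme never needs a standard deviation above $D/d$ in any direction. At this width, the Poincar\'e inequality bounds the contribution of the loss to $\E Y_t^2$ by a constant times $(D/d)^2$ times the squared prediction error. The noise therefore pays the factor $d^{3/2}$, while the prediction error pays only $\sqrt d$.

\subsection{Main Contributions}
Table~\ref{tab} compares our guarantee with earlier ones.

\begin{table}[t]\centering
\caption{Regret with unbiased evaluation noise of size $\nu$. Logarithmic factors and lower-order terms are omitted.}\label{tab}
\begin{tabular}{lcccl}\toprule
Method & Unbounded shared offsets & Predictions & Noise & Regret\\\midrule
Shamir \cite{shamir17} & yes & no & no & $LD\sqrt{dT}$\\
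\textsc{TP-VR-Opt} \cite{wbt} (smooth losses) & yes & yes & no & $D\sqrt{d\bar S_T}$\\
Noisy finite differences, cf.\ \cite{akhavan} & yes & no & yes & $LD\sqrt{dT}+\sqrt{d\nu LD}\,T^{3/4}$\\
Single-point method \cite{bakhtiari} & no & no & yes & $d^{3/2}(LD+\nu)\sqrt T$\\
\alg\ (Theorem~\ref{thm:main}) & yes & yes & yes & $D\sqrt{d\bar S_T}+d^{3/2}\nu\sqrt T$\\\midrule
Lower bound (Theorem~\ref{thm:lower}) &&&& $D\sqrt{d\bar S_T}+d\nu\sqrt T$\\\bottomrule
\end{tabular}
\end{table}

$\bullet$ \textbf{An Additive Price for Inexact Evaluations.} Theorem~\ref{thm:main} bounds the regret by three separate terms, for prediction error, noise and bias. It uses the trajectory-dependent quantity \eqref{eq:S} and allows nonsmooth losses on any convex body. No knowledge of the prediction error or of the realized noise is needed.

$\bullet$ \textbf{Noise Tolerance Independent of the Horizon.} If $\bar S_T$ is of order $\sigma^2T$, then noise up to $\sigma D/d$ is free, and the regret is optimal up to logarithms in this whole range. In general, the bound is within a factor $\widetilde O(\sqrt d)$ of the lower bound in Theorem~\ref{thm:lower}. We do not close this remaining gap in the noise term.

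$\bullet$ \textbf{Optimal Query Complexity with Large Adversarial Errors.} Corollary~\ref{cor:opt} attains the optimal two-point query complexity while tolerating arbitrary errors of size $\epsilon/d$, both up to logarithms. Smoothing methods with this complexity tolerate $\epsilon^2/(LD\sqrt d)$, which is smaller when $\epsilon<LD/\sqrt d$.

\subsection{Related Works}
\textbf{Bandit Convex Optimization.} Multi-point feedback was introduced in \cite{agarwal}, and its noiseless rate was settled in \cite{duchi,shamir17}. For single-point feedback, the line of work \cite{bubeck,lg,fokkema} led to the recent $\widetilde O(d^{3/2}\sqrt T)$ bound of Bakhtiari, Jamieson, Lattimore and Ratliff \cite{bakhtiari}. Our proof does not use their theorem. Rajaraman and Han \cite{rh} proved a lower bound of order $d^{4/3}\sqrt T$, up to logarithms, for a fixed noisy loss. The exponent $3/2$ is reported to be optimal for adversarial losses at large horizons; see the account in \cite{cubic}.

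\textbf{Predictions and Inexact Oracles.} Bounds in terms of prediction error go back to \cite{rs}. Gradient-variation bounds with two exact evaluations appear in \cite{chiang,yu}. The largest deterministic error that zeroth-order optimization can tolerate is studied in \cite{risteski,gasnikov} and, for highly smooth functions, in \cite{loginov}.

\textbf{Techniques.} Several of our ingredients are borrowed.
\begin{itemize}
\item The Gaussian quadratic surrogate is due to Lattimore and Gy\"orgy \cite{lg}. It builds on the kernels of Bubeck, Eldan and Lee \cite{bubeck}, who also explore with a distribution dominated in convex order by the learner's weights.
\item Our equation for the covariance is a regularized form of Lewis's $\ell_1$ position \cite{lewis}.
\item The weights combine second-order updates \cite{squint}, an optimistic fixed point \cite{whl} and fixed share \cite{hw}.
\item Bonuses that create negative regret at a log-determinant cost come from linear bandits \cite{zl,liu}.
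\item Concentration and Poincar\'e inequalities were applied to two-point estimators in \cite{shamir17,akhavan}.
\end{itemize}
We let the curvature of the surrogate depend on the comparator, balance it through the Lewis equation, and show that the exploration width can then be capped at $D/d$ at no cost.

\section{Problem Setup and Preliminaries}
\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathcal B$, and $\|u\|_A^2=u^\top Au$. For $x\in\R^d$, let $\tilde x=(x,1)\in\R^{d+1}$. The positive part of a symmetric matrix is $(\cdot)_+$, and $\clip_B$ is the projection onto $[-B,B]$. The symbol $\lesssim$ hides absolute constants.

The set $\cX$ is compact and convex, has diameter $D$, and contains $r\mathcal B$ for some $r>0$. We write $\Pi$ for the projection onto $\cX$. The horizon is $T\ge2$, and $\widetilde O$ hides powers of $\log(dTD/r)$.

\begin{assumption}[Losses and Predictions]\label{as:loss}
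The losses $f_1,\dots,f_T$ are fixed in advance, convex and $L$-Lipschitz on $\cX$. Let $\mathcal H_{t-1}$ be the history before round $t$, including the learner's past randomness. The prediction $m_t$ is $\mathcal H_{t-1}$-measurable and satisfies $\|m_t\|\le L$.
\end{assumption}
Random losses are handled by conditioning on them. In \eqref{eq:S}, $\nabla f_t$ is any selection of subgradients of norm at most $L$.

\textbf{Inexact two-point feedback.} In round $t$, the learner chooses $x_t,x_t'\in\cX$ and observes
\[
o_t=f_t(x_t)+\xi_t+\varepsilon_t,\qquad o_t'=f_t(x_t')+\xi_t+\varepsilon_t'.
\]
The shared offset $\xi_t$ is arbitrary. The unshared error is $n_t=\varepsilon_t-\varepsilon_t'$. We write $\bar E_T=\E\sum_tn_t^2$ and
\[
\regret_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\cX}\sum_{t=1}^Tf_t(x).
\]

\begin{assumption}[Evaluation Errors]\label{as:noise}
Let $\mathcal F_t$ be generated by $\mathcal H_{t-1}$ and the learner's random choices in round $t$. There are constants $\nu,c_1,\dots,c_T\ge0$ such that
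\[
\E[e^{n_t^2/\nu^2}\mid\mathcal F_t]\le2,\qquad |\E[n_t\mid\mathcal F_t]|\le c_t,\qquad \sum_tc_t\le C_T .
\]
The case $\nu=0$ means that $n_t=0$. The learner knows $L$, $\nu$ and $C_T$.
\end{assumption}

\begin{remark}
The two errors may depend on each other and on the queries. Always $\bar E_T\le\nu^2T$, and unbiased noise corresponds to $C_T=0$. The model of \cite{wbt} is the case $\nu=C_T=0$. The two queries of our algorithm have the same conditional law, so its guarantees also hold when the average of their losses is charged.
\end{remark}

\section{The Evaluation-Noise Barrier}\label{sec:lower}
We first record what no algorithm can avoid. The proof combines the standard constructions of \cite{duchi,shamir13} and is included for completeness.

\begin{theorem}\label{thm:lower}
Let $\cX$ be a centered cube of diameter $D$. Let $\sigma>0$, $\varsigma\ge0$ and $T\ge\max\{d,d^2\varsigma^2/(\sigma D)^2\}$. Suppose that $m_t=0$ and that all $\varepsilon_t,\varepsilon_t'$ are independent $\mathcal N(0,\varsigma^2)$ variables. For every algorithm, there are random linear losses with $L\lesssim\sigma\sqrt{\log T}$ and $\bar S_T\le2\sigma^2T$ such that
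\[
\E[\regret_T]\ge\tfrac1{48}\big(D\sigma\sqrt{dT}+d\varsigma\sqrt T\big).
\]
\end{theorem}

Thus, one term of order $D\sqrt{d\bar S_T}$ and one proportional to $\sqrt{\bar E_T}$ are necessary. The next section shows that the two sources of error need not interact.

\section{Two-Point Feedback: An Additive Price for Inexact Evaluations}\label{sec:main}
\subsection{The \alg\ Algorithm}
We now describe Two-Point Lewis-Weighted Optimistic exploration (\alg). Rescaling the domain replaces $(L,m_t,r)$ by $(LD,Dm_t,r/D)$, so we take $D=1$. For a sufficiently small absolute constant $c_0>0$, set
\begin{equation}\label{eq:par}
\tau=\frac{c_0r}{dT^3},\quad \Lambda=2\log\frac1\tau,\quad \lambda=\sqrt{8\Lambda},\quad B=\lambda\Big(\frac{2L}d+\nu\Big),\quad \Gamma_1=2d\Lambda\lambda^2B+6C_T .
\end{equation}
Let $G$ be a maximal $1/T$-separated subset of $(1-1/T)\cX$. Then $|G|\le(3T)^d$, every point of $\cX$ is within $2/T$ of $G$, and $\conv G+(r/T)\mathcal B\subseteq\cX$.

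The algorithm maintains weights $W_t:G\to[0,\infty)$, a positive semidefinite matrix $Q_t$ of size $d+1$, and a scale $\Gamma_t$. In round $t$, consider a candidate triple $(\mu,\Theta,\bar b)$ with $\mu\in\conv G$, $\tau^2I\preceq\Theta\preceq I$ and $\bar b\ge0$. Define the matrices $A$ and $\Delta$ by
\begin{equation}\label{eq:A}
\|(y,s)\|_A^2=\Gamma_t^2\big(\|y-s\mu\|^2_{\Theta^{-1}}+s^2\big),\qquad
\Delta=A^{1/2}\big(I-A^{-1/2}Q_{t-1}A^{-1/2}\big)_+A^{1/2}.
\end{equation}
For $x\in G$, define
\begin{equation}\label{eq:defs}
\begin{aligned}
M(x)&=\big(d^2+1+\|x-\mu\|^2_{\Theta^{-1}}\big)^{1/2}, & U(x)&=\big(d^2\Gamma_t^2+\|\tilde x\|^2_{Q_{t-1}+\Delta}\big)^{1/2},\\
\eta(x)&=d\Lambda/U(x), & b(x)&=5\|\tilde x\|_\Delta^2/U(x),\\
a(x)&=\ip{m_t}{\mu-x}+b(x)-\bar b, & \widetilde W(x)&=(W_{t-1}(x)+1)\,e^{\eta(x)a(x)}.
\end{aligned}
\end{equation}
Here $M(x)$ measures how far $x$ lies from the exploration region. The function $U(x)$ is a running upper bound on $\Gamma_tM(x)$, and $\eta(x)$ and $b(x)$ are the learning rate and the bonus of $x$.

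Let $q$ be the distribution on $G$ proportional to $\eta(x)\widetilde W(x)$. We call the triple \emph{balanced} if
\begin{equation}\label{eq:bal}
\mu=\E_{x\sim q}[x],\qquad
\Theta=\frac1{12\lambda}\E_{x\sim q}\Big[\frac{(x-\mu)(x-\mu)^\top}{M(x)}\Big]+\tau^2I,\qquad
\bar b=\E_{x\sim q}[b(x)].
\end{equation}
A balanced triple always exists (Lemma~\ref{lem:fix}). A subscript $t$ marks the quantities computed from the triple chosen in round $t$.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\textbf{Initialize:} the parameters in \eqref{eq:par}, $W_0\equiv0$ and $Q_0=0$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $m_t$ and take the lexicographically smallest balanced triple $(\mu_t,\Theta_t,\bar b_t)$.
\STATE Set $\Sigma_t=(\Theta_t^{-1}+d^2I)^{-1}$ and draw independent $Z_t,Z_t'\sim\mathcal N(0,I)$.
\STATE Set $z_t=\mu_t+\Sigma_t^{1/2}Z_t$ and $z_t'=\mu_t+\Sigma_t^{1/2}Z_t'$. Query $x_t=\Pi(z_t)$ and $x_t'=\Pi(z_t')$.
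\STATE Form the residual $Y_t=\clip_B\big(o_t-o_t'-\ip{m_t}{x_t-x_t'}\big)$.
\STATE For $x\in G$, with $v=\Sigma_t^{-1/2}(x-\mu_t)$, set
\[
\chi_t(x)=-\ip v{Z_t}-\frac{\ip v{Z_t}^2-\|v\|^2}{4\lambda M_t(x)}+3(\|Z_t\|^2-d),\qquad \zeta_t(x)=Y_t\clip_{\lambda^2M_t(x)}\chi_t(x).
\]
\STATE Update $W_t=\widetilde W_t\exp(\eta_t\zeta_t-\eta_t^2\zeta_t^2)$, \ $Q_t=Q_{t-1}+\Delta_t$, \ $\Gamma_{t+1}^2=\Gamma_t^2+d\Lambda^2\lambda^4Y_t^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To interpret Algorithm~\ref{alg}, let $g$ and $H$ be the gradient and Hessian of the Gaussian-smoothed loss in whitened coordinates. Up to small errors, $\ip{m_t}{\mu_t-x}+\zeta_t(x)$ is an unbiased estimate of
\[
-\ip gv-\frac{v^\top Hv}{4\lambda M_t(x)}+3\tr H,
\]
and this expression bounds the expected regret against $x$ in round $t$. Its last term pays for exploration. Its middle term is a discount that curvature provides against distant comparators. The balance equations make the two cancel on average over $q_t$, whatever the convex loss is. They also keep the Gaussian inside $\cX$ with high probability.

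The estimate for $x$ has size about $M_t(x)|Y_t|$, which can be very large. The bonus gives each $x$ enough negative regret to pay for this. Its total cost to the learner is a log-determinant, of order $\widetilde O(d\,\Gamma_T)$, where $\Gamma_T$ is roughly $(d\sum_tY_t^2)^{1/2}$.

Finally, Line~3 enforces $\Sigma_t\preceq d^{-2}I$. This adds at most $d$ to the whitened distance of any comparator, which costs no more than the bonus already does.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:noise}, with $\Lambda\lesssim\log(dTD/r)$, \alg\ satisfies
\[
\E[\regret_T]\lesssim\Lambda^{7/2}\Big(D\sqrt{d\bar S_T}+d^{3/2}\sqrt{\bar E_T}\Big)+\Lambda^{3/2}\,dC_T+\Lambda^4\big(dLD+d^2\nu\big).
\]
\end{theorem}

The inputs $L$ and $\nu$ appear only in the last term. Taking $m_t=0$ gives the worst-case bound
\begin{equation}\label{eq:worst}
\E[\regret_T]=\widetilde O\big((LD\sqrt d+d^{3/2}\nu)\sqrt T+dC_T\big)
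\end{equation}
for every $T$. Indeed, the last term of the theorem is absorbed when $T\ge d$, and $\regret_T\le LDT\le LD\sqrt{dT}$ otherwise.

\subsection{Smooth Losses and the Prediction Error at the Center}
\textsc{TP-VR-Opt} perturbs its center by a vanishing amount, whereas our queries are spread out. This could increase the trajectory-dependent error \eqref{eq:S}. For the smooth losses considered in \cite{wbt}, the effect on the regret is only logarithmic in $T$.

\begin{corollary}\label{cor:smooth}
If every $f_t$ is also $\beta$-smooth, then Theorem~\ref{thm:main} holds with $\bar S_T$ replaced by
\[
\bar S_T^\circ=\E\sum_{t=1}^T\|\nabla f_t(\mu_t)-m_t\|^2
\]
and with an additional term $O(\Lambda^7d\beta D^2)$. The algorithm does not need to know $\beta$.
\end{corollary}

\subsection{Connection to Single-Point Feedback}
Our model contains single-point BCO with losses in $[-1,1]$. Given two proposed queries, play one of them according to a fair coin. Report twice the observed loss for that query and zero for the other. Both reports are unbiased, $|n_t|\le2$, and the expected loss is the average over the pair.

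Hence \eqref{eq:worst} gives single-point regret $\widetilde O((d^{3/2}+LD\sqrt d)\sqrt T)$, which is the rate of \cite{bakhtiari} whenever $LD\le d$. A smaller exponent in the noise terms of Theorem~\ref{thm:main} would improve that rate for losses with $LD=O(1)$.

\section{Stochastic Optimization with an Inexact Oracle}\label{sec:opt}
Let $F(x)=\E f(x;\omega)$, where every $f(\cdot;\omega)$ is convex and $L$-Lipschitz on $\cX$. An oracle call evaluates $f(\cdot;\omega)$ at two points for a fresh $\omega$. Each value is perturbed by independent centered $\nu$-sub-Gaussian noise and by an arbitrary error of magnitude at most $\kappa$.

\begin{corollary}\label{cor:opt}
After $T$ calls, the average $\bar x$ of the points $x_t$ chosen by \alg\ satisfies
\[
\E F(\bar x)-\min_{\cX}F=\widetilde O\Big(\frac{LD\sqrt d+d^{3/2}\nu}{\sqrt T}+d\kappa\Big).
\]
\end{corollary}

Accuracy $\epsilon$ therefore takes $\widetilde O((dL^2D^2+d^3\nu^2)/\epsilon^2)$ calls, provided that $\kappa$ is below $\epsilon/d$ by a polylogarithmic factor. For $\nu\le LD/d$, this is the optimal complexity of an exact two-point oracle \cite{duchi}, up to logarithms. The smoothing approach attains that complexity for $\kappa\lesssim\epsilon^2/(LD\sqrt d)$ \cite{gasnikov}.

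For $L=D=1$, Risteski and Li \cite{risteski} identified $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms, as the largest error compatible with polynomially many queries. Smoothing reaches the first branch of this threshold with the optimal number of calls. Corollary~\ref{cor:opt} reaches the second.

\section{Conclusion and Future Work}
The benefits of two-point feedback do not depend on exact cancellation. Prediction error, unshared noise and bias contribute separately to the regret, with coefficients $\sqrt d$, $d^{3/2}$ and $d$.

Two questions remain. First, our lower bound on the noise coefficient is $d$, and it would be interesting to prove $d^{3/2}$ in this model when the prediction error is small. Second, \alg\ stores exponentially many weights and solves a fixed-point problem in each round. We do not know whether the same bound can be achieved in polynomial time.

\appendices
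\section{Omitted Details of Section~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\cX=[-h,h]^d$ with $h=D/(2\sqrt d)$, and set
\[
\epsilon=\frac1{8\sqrt T}\max\Big\{\sigma,\frac{\varsigma\sqrt d}D\Big\}.
\]
Draw $\theta$ uniformly from $\{\pm\epsilon\}^d$. The condition on $T$ gives $\|\theta\|\le\sigma$. Let $f_t(x)=\ip{\theta+\omega_t}x$ with independent $\omega_t\sim\mathcal N(0,\sigma^2I/d)$, and let $P_\theta$ be the law of the interaction given $\theta$.

Let $X$ be the $2\times d$ matrix of queries in one round. Its singular values satisfy $s_1^2+s_2^2\le D^2/2$. The observation is Gaussian with mean $X\theta$ and covariance $\sigma^2XX^\top/d+\varsigma^2I$. Summed over $i$, the Kullback--Leibler divergences caused by flipping $\theta_i$ equal
\[
2\epsilon^2\sum_{j:\,s_j>0}\frac{s_j^2}{\sigma^2s_j^2/d+\varsigma^2}\le\epsilon^2\min\Big\{\frac{4d}{\sigma^2},\frac{D^2}{\varsigma^2}\Big\}\le\frac d{16T}.
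\]
Let $\theta^{(i)}$ be the flipped vector. By the chain rule and the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$ over $\theta$ and $i$ is at most $\sqrt{1/32}<0.18$.

Now replace $\omega_t$ by zero whenever $\|\omega_t\|>\sigma(1+\sqrt{2\log(20T)})$. By Gaussian concentration, each law changes by at most $1/20$ in total variation, so the average distance stays below $0.3$. The modified $\omega_t$ are still centered. The bounds on $L$ and $\bar S_T$ follow.

Against the comparator $-h\,\mathrm{sign}(\theta)$, the expected regret is $\sum_{t,i}\E[\theta_ix_{t,i}+\epsilon h]$. Pairing $\theta$ with $\theta^{(i)}$ bounds it below by
\[
0.7\,Td\epsilon h=\tfrac{0.7}{16}\max\{D\sigma\sqrt{dT},\,d\varsigma\sqrt T\}.
\]
The maximum is at least half the sum, which proves the claim.
\end{proof}

\section{Omitted Details of Section~\ref{sec:main}}
Throughout, $D=1$ and $\E_t=\E[\cdot\mid\mathcal H_{t-1}]$. We extend $f_t$ to $\R^d$ by $y\mapsto\min_{x\in\cX}\{f_t(x)+L\|y-x\|\}$, which is convex and $L$-Lipschitz. We omit the subscript $t$ when a single round is considered.

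We use three standard facts \cite{blm}. Let $Z$ be a standard Gaussian vector in $\R^d$, let $\phi$ be $K$-Lipschitz, and let $s>0$. Then
\[
\mathrm{Var}\,\phi(Z)\le\E\|\nabla\phi(Z)\|^2,\qquad \mathbb P(|\phi(Z)-\E\phi(Z)|>s)\le2e^{-s^2/(2K^2)},
\]
\[
\mathbb P\big(|\|Z\|^2-d|>2\sqrt{ds}+2s\big)\le2e^{-s}.
\]

For small $c_0$, the definitions give $\Lambda\ge25$, $\Lambda\ge1+\log(9T^2)$ and $L\le dB$. For $x\in G$ and $v=\Sigma^{-1/2}(x-\mu)$, they also give
\begin{equation}\label{eq:basic}
\tfrac{\tau^2}2I\preceq\Sigma\preceq\Theta,\qquad \Sigma\preceq d^{-2}I,\qquad \max\{d,\|v\|\}\le M(x)\le2/\tau .
\end{equation}

\subsection{Useful Lemmas on the Exploration Distribution}
\begin{lemma}[Existence]\label{lem:fix}
A balanced triple exists in every round.
\end{lemma}
\begin{proof}
The bonus $b(x)$ is nonnegative, continuous in $(\mu,\Theta)$, and independent of $\bar b$. Let $b_{\max}$ be its maximum over $x$, $\mu$ and $\Theta$. The right-hand sides of \eqref{eq:bal} define a continuous map on the compact convex set
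\[
\conv G\times\{\tau^2I\preceq\Theta\preceq I\}\times[0,b_{\max}].
\]
Since $\|x-\mu\|\le1\le M(x)$, the map sends this set into itself. Brouwer's theorem gives a fixed point. The fixed points form a compact set, so a lexicographically smallest one exists.
\end{proof}

Fix a round and a convex $K$-Lipschitz function $f:\R^d\to\R$. Define
\[
\phi(y)=f(\mu+\Sigma^{1/2}y),\qquad \Phi(y)=\E\phi(y+Z),\qquad g=\nabla\Phi(0),\qquad H=\nabla^2\Phi(0)\succeq0 .
\]
The function $\phi$ is convex and $K$-Lipschitz. Gaussian integration by parts gives $g=\E[\phi(Z)Z]$ and $H=\E[\phi(Z)(ZZ^\top-I)]$. Therefore
\begin{equation}\label{eq:rho}
\rho_f(x):=\E_t[f(z)\chi(x)]=-\ip gv-\frac{v^\top Hv}{4\lambda M(x)}+3\tr H .
\end{equation}
We also write $J_f=\tr H=\E_t\ip{\nabla f(z)}{z-\mu}\ge0$.

\begin{lemma}[Stability of the Smoothed Hessian]\label{lem:hess}
If $\|y\|\le1/\lambda$, then
\[
\tfrac12H-\tau^2KI\preceq\nabla^2\Phi(y)\preceq2H+2\tau^2KI.
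\]
\end{lemma}
\begin{proof}
Fix a unit vector $w$ and let $h(y)=w^\top\nabla^2\Phi(y)w=\E[\partial_w\phi(y+Z)\ip wZ]\le K$. By convexity, the distributional derivative $\partial_w^2\phi$ is a nonnegative measure. If $\varphi$ is the standard Gaussian density, then
\[
e^{\|y\|^2/2}h(y)=\int e^{\ip yu}\varphi(u)\,\partial_w^2\phi(du).
\]
By H\"older's inequality, this function of $y$ is log-convex.

Let $\|y'-y\|\le1/\lambda$ and $\theta=1/(4\Lambda)$, and write $y'=(1-\theta)y+\theta y''$. Log-convexity and $h(y'')\le K$ give
\[
h(y')\le h(y)^{1-\theta}K^\theta e^{\|y'-y\|^2/(2\theta)}\le e^{1/2}\,h(y)^{1-\theta}(\tau^2K)^\theta\le2\big(h(y)+\tau^2K\big).
\]
The second step uses $\|y'-y\|^2/(2\theta)\le1/4$ and $\tau^{-2\theta}=e^{1/4}$. Apply this inequality to the pairs $(0,y)$ and $(y,0)$.
\end{proof}

\begin{lemma}[Surrogate Regret]\label{lem:sur}
For every $x\in G$,
\[
\E_tf(z)-f(x)+J_f\le\rho_f(x)+3\tau^2KM(x).
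\]
\end{lemma}
\begin{proof}
For any $y$, averaging the tangent planes of $\phi$ at $y+Z$ gives
\[
f(x)=\phi(v)\ge\Phi(y)+\ip{\nabla\Phi(y)}{v-y}-\tr\nabla^2\Phi(y).
\]
Take $y=\epsilon v$ with $\epsilon=1/(\lambda M(x))\le1/2$, so that $\|y\|\le1/\lambda$. Convexity gives $\Phi(y)\ge\Phi(0)+\epsilon\ip gv$. By Lemma~\ref{lem:hess},
\begin{align*}
\ip{\nabla\Phi(y)}{v-y}&=(1-\epsilon)\Big(\ip gv+\int_0^\epsilon v^\top\nabla^2\Phi(sv)v\,ds\Big)\\
&\ge(1-\epsilon)\ip gv+\frac\epsilon4v^\top Hv-\tau^2K\epsilon\|v\|^2 ,
\end{align*}
and $\tr\nabla^2\Phi(y)\le2\tr H+2d\tau^2K$. Both $\epsilon\|v\|^2$ and $d$ are at most $M(x)$. Hence
\[
f(x)\ge\Phi(0)+\ip gv+\frac{v^\top Hv}{4\lambda M(x)}-2\tr H-3\tau^2KM(x).
\]
Since $\Phi(0)=\E_tf(z)$, the claim follows from \eqref{eq:rho}.
\end{proof}

\begin{lemma}[Balance]\label{lem:bal}
We have $\E_{x\sim q}\rho_f(x)\le5dK\tau$.
\end{lemma}
\begin{proof}
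By \eqref{eq:bal} and $\Theta\succeq\Sigma$, we have $\E_qv=0$ and
\[
\E_q\big[vv^\top/M(x)\big]=12\lambda\,\Sigma^{-1/2}(\Theta-\tau^2I)\Sigma^{-1/2}\succeq12\lambda(I-\tau^2\Sigma^{-1}).
\]
Since $H\succeq0$, equation \eqref{eq:rho} yields $\E_q\rho_f\le3\tau^2\tr(H\Sigma^{-1})$.

Let $w$ be a unit eigenvector of $\Sigma$ with eigenvalue $s^2$. Then $|\partial_w\phi|\le Ks$, so $w^\top Hw\le Ks$. As $s\ge\tau/\sqrt2$, summing over an eigenbasis gives $\tr(H\Sigma^{-1})\le\sqrt2\,dK/\tau$.
\end{proof}

\begin{lemma}[Feasibility]\label{lem:feas}
We have $\E_t\dist(z,\conv G)\le11d\tau$ and $p:=\mathbb P(z\notin\cX\mid\mathcal H_{t-1})\le11c_0/T^2$.
\end{lemma}
\begin{proof}
The function $f=\dist(\cdot,\conv G)$ is convex and $1$-Lipschitz, and it vanishes on $G$. Average Lemma~\ref{lem:sur} over $q$ and apply Lemma~\ref{lem:bal} and \eqref{eq:basic}. This gives $\E_tf(z)\le5d\tau+6\tau$. If $z\notin\cX$, then $f(z)>r/T$, so Markov's inequality proves the second claim.
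\end{proof}

\subsection{Useful Lemmas on the Estimator}
Let $\bar c_t=6c_t+B/T$ and $J_t=J_{f_t}$. Note that $\sum_t\bar c_t\le\Gamma_1$.

\begin{lemma}[Bias]\label{lem:bias}
In every round and for every $x\in G$,
\begin{align}
\E_tf_t(z_t)-f_t(x)+J_t&\le\ip{m_t}{\mu_t-x}+\E_t\zeta_t(x)+\bar c_tM_t(x),\label{eq:opt}\\
\E_{x\sim q_t}\E_t\zeta_t(x)&\le\bar c_t\,\E_{x\sim q_t}M_t(x).\label{eq:avg}
\end{align}
\end{lemma}
\begin{proof}
Fix $x$ and write $M=M(x)$, $\chi=\chi(x)$ and $\bar\chi=\clip_{\lambda^2M}\chi$. All probabilities and $L^k$ norms in this proof are conditional on $\mathcal H_{t-1}$. Let
\[
e=f_t-\ip{m_t}\cdot,\qquad Y^*=e(z)-e(z')+n_t .
\]
Then $Y=\clip_BY^*$ whenever $z,z'\in\cX$.

\emph{The unclipped estimator.} We have $\E_t\chi=0$ and
\[
\|\chi\|_{L^2}\le M+\frac{\sqrt2M}{4\lambda}+3\sqrt{2d}\le6M .
\]
The point $z'$ is independent of $\chi$. Applying \eqref{eq:rho} to a linear function gives $\E_t[\ip{m_t}z\chi]=\ip{m_t}{\mu-x}$. Thus
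\[
\E_t[Y^*\chi]=\rho_{f_t}(x)-\ip{m_t}{\mu-x}+\E_t[n_t\chi],\qquad |\E_t[n_t\chi]|\le6c_tM .
\]

\emph{Clipping $\chi$.} With probability at least $1-4\tau^2$, both $|\ip vZ|\le\lambda M$ and $|\|Z\|^2-d|\le2\sqrt{d\Lambda}+2\Lambda$ hold. On this event, since $\Lambda\ge25$,
\[
|\chi|\le\big(\tfrac54\lambda+6\sqrt\Lambda+6\Lambda\big)M\le\lambda^2M .
\]
By Cauchy--Schwarz, $\E_t|Y(\bar\chi-\chi)|\le12\tau BM$.

\emph{Clipping $Y$.} The variable $e(z)-e(z')$ is centered and is a $(2\sqrt2L/d)$-Lipschitz function of $(Z,Z')$. Gaussian concentration and Assumption~\ref{as:noise} give
\[
\|Y^*\|_{L^4}\lesssim B,\qquad \mathbb P(|Y^*|>B)\le2e^{-\lambda^2/4}+2e^{-\lambda^2}\le4\tau^4 .
\]
Hence $\|Y^*-\clip_BY^*\|_{L^2}\lesssim\tau B$. Also $\|Y-\clip_BY^*\|_{L^2}\le2B\sqrt{2p}$. It follows that $\E_t|(Y-Y^*)\chi|\lesssim(\tau+\sqrt p)BM$.

Now use $\zeta(x)-Y^*\chi=Y(\bar\chi-\chi)+(Y-Y^*)\chi$ and Lemma~\ref{lem:feas}. For small $c_0$,
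\[
\big|\ip{m_t}{\mu-x}+\E_t\zeta(x)-\rho_{f_t}(x)\big|\le\Big(6c_t+\frac B{2T}\Big)M .
\]
Since $L\le dB$ and $M\ge d$, each of $3\tau^2LM$ and $5dL\tau$ is at most $BM/(2T)$. Lemma~\ref{lem:sur} now gives \eqref{eq:opt}. Lemma~\ref{lem:bal} and $\E_qx=\mu$ give \eqref{eq:avg}.
\end{proof}

\begin{lemma}[Second Moment]\label{lem:mom}
We have $\E\sum_tY_t^2\le4\bar S_T/d^2+2\bar E_T+B^2$.
\end{lemma}
\begin{proof}
In the notation of the previous proof,
\[
\E_tY^2\le\E_t(Y^*)^2+2pB^2\le4\,\mathrm{Var}_t\,e(z)+2\E_tn_t^2+2pB^2 .
\]
The Poincar\'e inequality and $\Sigma\preceq d^{-2}I$ give
\[
\mathrm{Var}_t\,e(z)\le d^{-2}\E_t\|\nabla f_t(z)-m_t\|^2\le d^{-2}\big(\E_t\|\nabla f_t(x_t)-m_t\|^2+4L^2p\big).
\]
The last step holds because, almost surely on $\{z\in\cX\}$, the point $z=x_t$ is an interior point at which $f_t$ is differentiable. Finally, $16L^2/d^2\le B^2$ and $3p\le1/T$. Summing over $t$ proves the claim.
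\end{proof}

\subsection{Useful Lemmas on the Weights}
\begin{lemma}[Bonus]\label{lem:bonus}
For every $x\in G$, the sequence $U_t(x)$ is nondecreasing and $U_t(x)\ge\Gamma_tM_t(x)$. Moreover,
\[
\sum_{t=1}^Tb_t(x)\ge5\big(U_T(x)-d\Gamma_T\big),\qquad \sum_{t=1}^T\bar b_t\le480\,\lambda d\Lambda\,\Gamma_T .
\]
\end{lemma}
\begin{proof}
Let $\alpha_1,\dots,\alpha_{d+1}\ge0$ be the eigenvalues of $A_t^{-1/2}Q_{t-1}A_t^{-1/2}$. By \eqref{eq:A}, the matrix $A_t^{-1/2}Q_tA_t^{-1/2}$ has eigenvalues $\max\{1,\alpha_i\}$. Thus $Q_t\succeq A_t$ and $0\preceq\Delta_t\preceq A_t$. Since $\Gamma_t$ is nondecreasing, the first two claims follow.

\emph{The bonus received.} Let $u_t=(d^2\Gamma_T^2+\|\tilde x\|_{Q_t}^2)^{1/2}\ge U_t(x)$. Then
\[
b_t(x)\ge5(u_t^2-u_{t-1}^2)/u_t\ge5(u_t-u_{t-1}).
\]
The sum telescopes, with $u_0=d\Gamma_T$ and $u_T=U_T(x)$.

\emph{The bonus paid.} Let $R$ be the linear map $(y,s)\mapsto(y-s\mu_t,s)$, so that $A_t=\Gamma_t^2R^\top\diag(\Theta_t^{-1},1)R$. For any vector $u$, we have $(u,1)(u,1)^\top\preceq2\diag(uu^\top,1)$. Together with \eqref{eq:bal}, this gives
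\[
\E_{q_t}\Big[\frac{\tilde x\tilde x^\top}{M_t(x)}\Big]\preceq24\lambda\,R^{-1}\diag(\Theta_t,1)R^{-\top}=24\lambda\Gamma_t^2A_t^{-1}.
\]
Since $U_t\ge\Gamma_tM_t$, we obtain $\bar b_t\le120\lambda\Gamma_t\tr(A_t^{-1}\Delta_t)$.

For $t=1$, this trace is $d+1$ and $Q_1=A_1$. For $t\ge2$,
\[
\tr(A_t^{-1}\Delta_t)=\sum_i(1-\alpha_i)_+\le\sum_i\Big(\log\frac1{\alpha_i}\Big)_+=\log\frac{\det Q_t}{\det Q_{t-1}}.
\]
From $\|\mu_t\|\le1$ and $\tau^2I\preceq\Theta_t\preceq I$, we get $\Gamma_t^2I/3\preceq A_t\preceq3\Gamma_t^2\tau^{-2}I$. Each increment of $\Gamma_t^2$ is at most $d\Lambda^2\lambda^4B^2\le\Gamma_1^2$, so $\Gamma_t^2\le t\Gamma_1^2$. Therefore $Q_T\preceq\sum_tA_t\preceq3T^2\Gamma_1^2\tau^{-2}I$, and
\[
\sum_t\tr(A_t^{-1}\Delta_t)\le(d+1)\big(1+\log(9T^2/\tau^2)\big)\le4d\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}[Regret of the Weights]\label{lem:weights}
With probability at least $1-\tau^2$, every $x\in G$ satisfies
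\[
\sum_{t=1}^T\big(a_t(x)+\zeta_t(x)\big)\le4U_T(x).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:bonus} gives $\eta_tM_t\le d\Lambda/\Gamma_t$. Hence $|\eta_t\zeta_t|\le d\Lambda\lambda^2|Y_t|/\Gamma_t\le1/2$. Using $y\le2\log(1+y)$ on $[0,1]$, we also obtain
\begin{equation}\label{eq:sq}
\sum_{t=1}^T\eta_t^2\zeta_t^2\le d\sum_{t=1}^T\frac{\Gamma_{t+1}^2-\Gamma_t^2}{\Gamma_t^2}\le2d\log(T+1)\le d\Lambda .
\end{equation}

\emph{The total weight.} By \eqref{eq:bal}, $\E_{q_t}a_t=0$, which means that $\sum_x\widetilde W_t\eta_ta_t=0$. The inequality $e^y\le1+ye^y$ then gives
\[
\sum_x\widetilde W_t(x)\le\sum_x\big(W_{t-1}(x)+1\big).
\]
Next, $e^{y-y^2}\le1+y$ for $y\ge-1/2$. Since $q_t\propto\eta_t\widetilde W_t$, inequality \eqref{eq:avg} yields
\[
\E_t\sum_xW_t\le\sum_x\widetilde W_t+\bar c_t\sum_x\widetilde W_t\eta_tM_t\le\Big(1+\frac{\bar c_td\Lambda}{\Gamma_1}\Big)\Big(\sum_xW_{t-1}+|G|\Big).
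\]
As $\sum_t\bar c_t\le\Gamma_1$, iteration gives $\E\sum_xW_T\le T|G|e^{d\Lambda}\le e^{2d\Lambda}$. By Markov's inequality, $\sum_xW_T\le e^{3d\Lambda}$ with probability at least $1-\tau^2$.

\emph{Removing the learning rates.} Unrolling the update shows that
\[
W_T(x)=\sum_{k=1}^T\exp\Big(\sum_{t=k}^T\big[\eta_t(a_t+\zeta_t)-\eta_t^2\zeta_t^2\big](x)\Big).
\]
On the event above, \eqref{eq:sq} implies that $\sum_{t=k}^T\eta_t(a_t+\zeta_t)\le4d\Lambda$ for every $k$ and $x$. The sequence $1/\eta_t(x)$ is nondecreasing. With $1/\eta_0=0$, summation by parts gives
\[
\sum_{t=1}^T(a_t+\zeta_t)=\sum_{k=1}^T\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)\sum_{t=k}^T\eta_t(a_t+\zeta_t)\le\frac{4d\Lambda}{\eta_T}=4U_T .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $x\in G$ within $2/T$ of a minimizer of $\sum_tf_t$, and define
\[
X=\sum_{t=1}^T\big(\ip{m_t}{\mu_t-x}+\zeta_t(x)+\bar c_tM_t(x)\big).
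\]
By Lemma~\ref{lem:feas}, $\E_tf_t(x_t)\le\E_tf_t(z_t)+11d\tau L$. Summing \eqref{eq:opt} therefore gives
\begin{equation}\label{eq:X}
\E[\regret_T]+\E\sum_tJ_t\le\E X+3L .
\end{equation}

Lemma~\ref{lem:bonus} gives $M_t(x)\le U_T(x)/\Gamma_1$, so $\sum_t\bar c_tM_t(x)\le U_T(x)$. On the event of Lemma~\ref{lem:weights}, the definition of $a_t$ and Lemma~\ref{lem:bonus} yield
\[
X\le4U_T(x)-\sum_tb_t(x)+\sum_t\bar b_t+U_T(x)\le5d\Gamma_T+480\lambda d\Lambda\Gamma_T .
\]
The terms involving $U_T(x)$ have cancelled. On every outcome,
\[
X\le TL+\frac2\tau\big(T\lambda^2B+\Gamma_1\big)\le\frac{5T\Gamma_1}\tau .
\]
The exceptional event thus contributes at most $5T\tau\Gamma_1\le\Gamma_1$. Hence $\E X\lesssim d\Lambda^{3/2}\,\E\Gamma_T$.

By Jensen's inequality and Lemma~\ref{lem:mom},
\[
\E\Gamma_T\le\Gamma_1+8\sqrt d\,\Lambda^2\Big(\frac{4\bar S_T}{d^2}+2\bar E_T+B^2\Big)^{1/2}.
\]
Substituting this bound and \eqref{eq:par} into \eqref{eq:X}, we conclude that
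\begin{equation}\label{eq:final}
\E[\regret_T]+\E\sum_tJ_t\lesssim\Lambda^{7/2}\Big(\sqrt{d\bar S_T}+d^{3/2}\sqrt{\bar E_T}\Big)+\Lambda^{3/2}dC_T+\Lambda^4(dL+d^2\nu).
\end{equation}
Since $J_t\ge0$, undoing the rescaling proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}
\begin{proof}
We have $J_t=\E_t\ip{\nabla f_t(z_t)-\nabla f_t(\mu_t)}{z_t-\mu_t}$, and the integrand is nonnegative by convexity.

When $z_t$ is interior to $\cX$, the integrand is at least $\|\nabla f_t(z_t)-\nabla f_t(\mu_t)\|^2/\beta$. For a twice differentiable loss, this holds because the gradient difference equals $P(z_t-\mu_t)$ for an averaged Hessian $0\preceq P\preceq\beta I$. The general case follows by mollification near the segment from $\mu_t$ to $z_t$.

Writing $\mathcal J=\E\sum_tJ_t$ and using Lemma~\ref{lem:feas}, we obtain
\[
\bar S_T\le2\bar S_T^\circ+2\beta\mathcal J+4L^2 .
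\]
Insert this into \eqref{eq:final}. For any absolute constant $C$, we have $C\Lambda^{7/2}\sqrt{d\beta\mathcal J}-\mathcal J\le C^2\Lambda^7d\beta/4$. Rescaling replaces $\beta$ by $\beta D^2$.
\end{proof}

\section{Omitted Details of Section~\ref{sec:opt}}
\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For $T<d$, the bound is trivial because $F(\bar x)-\min F\le LD$. Otherwise, take $f_t=f(\cdot;\omega_t)$ and $m_t=0$. Assumption~\ref{as:noise} holds with $c_t=2\kappa$ and with $O(\nu+\kappa)$ in place of $\nu$.

Since $x_t$ is independent of $\omega_t$, convexity gives $\E F(\bar x)-\min F\le\E[\regret_T]/T$. Apply \eqref{eq:worst} and note that $d^{3/2}\kappa/\sqrt T\le d\kappa$.
\end{proof}

\end{document}
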